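\documentclass[twocolumn,floatfix,aps,eqsecnum]{revtex4-2}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\begin{document}

\title{Linear-response covariance of the one-dimensional Riesz gas from a shell theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An elementary proof is given of Beenakker's covariance formula for smooth single-particle observables of a Riesz gas with exponent $-1<s<1$, supported on a single interval. As in the earlier derivations, the large-$N$ covariance is taken to be the one determined by the linearized equilibrium condition. That integral equation was previously solved by Sonin inversion or by an expansion in Gegenbauer polynomials. We need only the fact that the equilibrium charge of an interval exerts no force inside it, which is proved by one substitution. Scaling and reciprocity then give the covariance as a single symmetric integral, from which the closed form for power sums can be read off.
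\end{abstract}
\maketitle

\section{Introduction}
\label{intro}

In the Riesz gas \cite{Lew22}, $N$ particles at positions $x_i$ on a line have the Boltzmann weight $e^{-\beta E}$, with
\begin{equation}
E=J\sum_{i<j}u(x_i-x_j)+\sum_i V(x_i),\;\;J>0.
\end{equation}
The pair potential is $u(x)={\rm sign}(s)|x|^{-s}$, replaced by $-\ln|x|$ at $s=0$. We take $-1<s<1$ throughout, and assume that at large $N$ the potential $V$ confines the gas to one interval $(0,L)$.

The quantity of interest is the covariance of two observables $F=\sum_i f(x_i)$ and $G=\sum_i g(x_i)$. Its large-$N$ form is classical for the log-gas, $s=0$ \cite{For23}. Flack, Majumdar, and Schehr found the variance for the Coulomb gas, $s=-1$ \cite{Fla23}. Beenakker \cite{Bee23} treated all $|s|<1$. He used linear response to reduce the problem to an integral equation, and solved that equation by quoting the Sonin inversion formula. Le Doussal and Schehr \cite{LeD24} also rely on Sonin's formula in their calculation of higher cumulants.

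Forrester \cite{For26} has since solved the same equation by a series of Gegenbauer polynomials. This requires an integral eigenvalue identity for each degree, which he derives from a commuting differential operator and a tabulated integral. It also requires convergence of the series and, for power sums, a summation identity.

Here we show that the identity of degree zero is enough. It says that the probability density
\begin{equation}
\mu(z)=\frac{[z(1-z)]^{\alpha-1}}{B},\;\;\alpha=\frac{s+1}{2},\;\;B=\frac{\Gamma(\alpha)^2}{\Gamma(2\alpha)},
\end{equation}
on $0<z<1$ has a constant potential on its support. In terms of the average
\begin{equation}
\bar f(t)=\int_0^1 f(tz)\mu(z)\,dz
\end{equation}
and the constants
\begin{equation}
A=\pi^{-1}B\sin\pi\alpha,\;\;\kappa=|s|+\delta_{0,s},
\end{equation}
the linear-response covariance of $f,g\in C^2[0,L]$ is
\begin{equation}
\kappa J\beta\,{\rm CoVar}(F,G)=A\int_0^L t^{s+1}\bar f'(t)\bar g'(t)\,dt,\label{main}
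\end{equation}
where $\bar f'=d\bar f/dt$. This is the main result of Ref.~\cite{Bee23} in a symmetric form.

The method is to superpose rescaled copies of $\mu$, much as Newton built a ball from spherical shells. That idea has a long history. Krein \cite{Kre55} solved integral equations by means of the solutions with constant right-hand side on nested intervals. Norros, Valkeila, and Virtamo \cite{Nor99} use beta-weighted averages to turn fractional Brownian motion into a process with independent increments, a probabilistic counterpart of Eq.~\eqref{main}. For the logarithmic kernel, such superpositions give the Ullman distributions of power-law fields \cite{Saf97} and the Buyarov--Rakhmanov formula \cite{Buy99}. Superpositions over radii are applied to Riesz gases in Ref.~\cite{Wall}. The constancy of the potential of $\mu$ is itself classical \cite{Pol31}. Our contribution is to arrange these ideas into a short proof of Eq.~\eqref{main} that uses no inversion formula, not even Abel's. None of the results just cited is assumed.

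\section{Density response}
\label{response}

\subsection{Statement of the problem}

Replacing $V$ by $V+\epsilon g$ changes the mean of $F$ by $-\epsilon\beta\,{\rm CoVar}(F,G)$, to first order in $\epsilon$. At large $N$ the change $\delta\rho$ of the smoothed density is taken to obey the linearized equilibrium condition \cite{Aga19,Bee23}
\begin{equation}
J\int_0^L u(x-y)\,\delta\rho(y)\,dy+\epsilon g(x)=\text{constant}\label{equilibrium}
\end{equation}
on $(0,L)$, with $\int\delta\rho\,dx=0$. This physical input is the starting point of both Refs.~\cite{Bee23} and \cite{For26}. Like those papers, we use it to define the large-$N$ covariance, and do not derive it from the finite-$N$ Gibbs measure. Everything that follows from it is proved below.

Up to an additive constant, $u=\kappa k$ with
\begin{equation}
k(x)=\int_{|x|}^L r^{-s-1}\,dr .
\end{equation}
This kernel decreases with $|x|$ and is nonnegative for $|x|\leq L$, whatever the sign of $s$. We write $U[\sigma](x)=\int k(x-y)\sigma(y)\,dy$ for the potential of a charge density $\sigma$. An integrable $\sigma$ on $(0,L)$ is called a \textit{response} to $g$ if
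\begin{equation}
\int_0^L\sigma\,dx=0,\;\;U[\sigma]=g+\text{constant},
\end{equation}
the second equation holding almost everywhere on $(0,L)$. Then $\delta\rho=-\epsilon\sigma/(\kappa J)$, so that
\begin{equation}
\kappa J\beta\,{\rm CoVar}(F,G)=\int_0^L f\sigma\,dx.\label{covdef}
\end{equation}

\textit{Theorem.} Let $-1<s<1$.
\begin{enumerate}
\item[(i)] Every $g\in C^2[0,L]$ has a response, and so does every power $x^p$ with real $p\geq 1$.
\item[(ii)] If $g\in C^1[0,L]$ has a response, then it is unique, and the covariance \eqref{covdef} is given by Eq.~\eqref{main} for every $f\in C^1[0,L]$.
\end{enumerate}

Part (i) is proved in this section and part (ii) in Sec.~\ref{covariance}. Appendix~\ref{app_Sonin} converts Eq.~\eqref{main} into the expression printed in Ref.~\cite{Bee23}. The integrals in Eqs.~\eqref{main} and \eqref{covdef} both acquire a factor $L^s$ when the interval is rescaled, so we set $L=1$ in the proofs.

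\subsection{Shell theorem}

We first show that
\begin{equation}
\int_0^1\frac{\mu(y)\,dy}{|x-y|^{s}}=\frac{1}{A},\;\;0\leq x\leq 1.\label{constant}
\end{equation}
With $2y-1=\cos\theta$ and $2x-1=\xi$, the integral becomes
\begin{equation}
\frac{1}{B}\int_0^\pi\left|\frac{\sin\theta}{\cos\theta-\xi}\right|^s d\theta=\frac{1}{B}\int_0^\pi|\tan\phi|^s\,d\theta,
\end{equation}
where $\phi=\arg(e^{i\theta}-\xi)$ is the direction in which the point $e^{i\theta}$ is seen from $\xi$. For $|\xi|<1$ this angle increases from $0$ to $\pi$, and the law of sines gives
\begin{equation}
\theta=\phi-\arcsin(\xi\sin\phi).
\end{equation}
Under $\phi\mapsto\pi-\phi$ the derivative of the arcsine term is odd, while $|\tan\phi|$ is even. We may therefore replace $d\theta$ by $d\phi$, which removes $\xi$. (This is a version of Newton's pairing of the two ends of a chord \cite{Newton}.) What remains is Euler's integral $\int_0^\pi|\tan\phi|^s d\phi=\pi/\sin\pi\alpha=B/A$. At $\xi=-1$ we have $\phi=\theta/2$, which gives the same value, and $\xi=1$ follows by symmetry. This proves Eq.~\eqref{constant}.

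Hence $U[\mu]$ equals a constant $c$ on $[0,1]$ if $s\neq 0$. The same holds at $s=0$: the substitution, applied to $\ln|\tan\phi|$, shows that $\int_0^\pi\ln|\cos\theta-\xi|\,d\theta$ is independent of $\xi\in[-1,1]$. The function $h=c-U[\mu]$ thus vanishes on $[0,1]$. It is nonnegative for $x>1$, because $k$ decreases with distance.

For $0<t\leq 1$, the \textit{shell} of size $t$ is the unit charge $\mu_t(x)=t^{-1}\mu(x/t)$, supported on $(0,t)$. Note that $\int f\mu_t\,dx=\bar f(t)$. The scaling law
\begin{equation}
k(tz)=k(t)+t^{-s}k(z)=k(z)+|z|^{-s}k(t)
\end{equation}
determines its potential. The first form gives $U[\mu_t](x)-U[\mu_t](0)=-t^{-s}h(x/t)$. The second form and Eq.~\eqref{constant} give $U[\mu_t](0)=c+k(t)/A$. Together,
\begin{equation}
U[\mu_t](x)=c+k(t)/A-t^{-s}h(x/t).\label{shell}
\end{equation}
We will not need to know $h$ explicitly.

\subsection{Superposition of shells}
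\label{superposition}

Let $f\in C^2[0,1]$, or $f=x^p$ with $p\geq 1$. Define
\begin{equation}
\begin{split}
&Q_f(t)=A\,t^{s+1}\bar f'(t),\\
&\sigma_f=\int_0^1(\mu-\mu_t)\,Q_f'(t)\,dt.
\end{split}\label{sigmaf}
\end{equation}
In both cases $Q_f(0)=0$ and $|Q_f'(t)|\leq Kt^s$ for some $K$. For $f\in C^2$ we can take $K=A(2\max|f'|+\max|f''|)$. So $\sigma_f$ is integrable, with total charge zero.

On $[0,1]$ we have $0\leq U[\mu_t]\leq c+k(t)/A$, by Eq.~\eqref{shell}. Since $\int_0^1k(t)t^s\,dt=1/(s+1)$, it follows that
\begin{equation}
U[\,|\sigma_f|\,]\leq K\,\frac{2c+1/A}{s+1}\;\;\text{on}\;\;[0,1].\label{bound}
\end{equation}
These bounds justify the changes in the order of integration below. In particular, for every integrable $\tau$ we have the reciprocity relation
\begin{equation}
\int_0^1\tau\,U[\sigma_f]\,dx=\int_0^1\sigma_f\,U[\tau]\,dx.\label{reciprocity}
\end{equation}

We claim that
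\begin{equation}
U[\sigma_f]=f-\bar f(1)\;\;\text{on}\;\;[0,1].\label{solution}
\end{equation}
Take first $f=x^p$. Then $\bar f(t)=m_pt^p$ and $Q_f(t)=Apm_pt^{p+s}$, with
\begin{equation}
m_p=\int_0^1z^p\mu(z)\,dz=\frac{\Gamma(p+\alpha)\Gamma(2\alpha)}{\Gamma(\alpha)\Gamma(p+2\alpha)}.
\end{equation}
We insert Eq.~\eqref{shell} and use that $h(x/t)=0$ for $t\geq x$:
\begin{align}
U[\sigma_f](x)={}&\int_0^x t^{-s}h(x/t)\,Q_f'(t)\,dt\nonumber\\
&-\frac{1}{A}\int_0^1k(t)\,Q_f'(t)\,dt.\label{twoterms}
\end{align}
Because $t^{-s}Q_f'(t)\propto t^{p-1}$, the substitution $t=xv$ shows that the first term is $Cx^p$ for some constant $C$. By partial integration the second term is $-\int_0^1\bar f'(t)\,dt=-m_p$. Thus $U[\sigma_f]=Cx^p-m_p$. Reciprocity with $\tau=\mu$ now reads
\begin{equation}
Cm_p-m_p=c\int_0^1\sigma_f\,dx=0.
\end{equation}
So $C=1$, which proves Eq.~\eqref{solution} for powers.

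For constant $f$ both sides of Eq.~\eqref{solution} vanish, so by linearity it holds for polynomials. These are dense in $C^2[0,1]$, and by Eq.~\eqref{bound} both sides are continuous in the $C^2$ norm of $f$. Hence Eq.~\eqref{solution} holds for all $f\in C^2[0,1]$. This proves part (i) of the theorem.

\section{Covariance formula}
\label{covariance}

Let $\sigma$ be any response to $g\in C^1[0,1]$, and let $f$ be a polynomial. We apply reciprocity with $\tau=\sigma$. The additive constants in the two potentials drop out, because $\sigma$ and $\sigma_f$ both have total charge zero. Therefore
\begin{align}
\int_0^1f\sigma\,dx&=\int_0^1g\,\sigma_f\,dx\nonumber\\
&=\int_0^1[\bar g(1)-\bar g(t)]\,Q_f'(t)\,dt\nonumber\\
&=A\int_0^1t^{s+1}\bar f'(t)\bar g'(t)\,dt.
\end{align}
This fixes all moments of $\sigma$, so the response is unique. The first and last expressions are continuous in the $C^1$ norm of $f$, so they agree for all $f\in C^1[0,1]$. This proves part (ii) and completes the proof of the theorem.

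The smoothed pair correlation function $R(x,y)$ is by definition the kernel of the covariance. For $g\in C^2$ it is thus given by $\kappa J\beta\int R(x,y)g(y)\,dy=\sigma_g(x)$.

The log-gas is included, with $A=1$ and $\mu$ the arcsine density. In the Coulomb limit $s\rightarrow-1$ we have $A\rightarrow 2$ and $B\rightarrow\infty$, so the symmetric density $\mu$ concentrates in two half charges at $0$ and $1$. Then $\bar f'(t)=\int zf'(tz)\mu(z)\,dz$ tends boundedly to $\frac12f'(t)$, and Eq.~\eqref{main} tends to $\frac12\int_0^Lf'g'\,dx$, as expected from Ref.~\cite{Fla23}.

\section{Power sums and the center of mass}

For $X_p=\sum_ix_i^p$ and real $p,q\geq1$, the integrand in Eq.~\eqref{main} is a single power of $t$. Hence
\begin{equation}
\kappa J\beta\,{\rm CoVar}(X_p,X_q)=A\,\frac{pq\,m_pm_q}{p+q+s}\,L^{p+q+s}.\label{powers}
\end{equation}
This is Eq.~(3.3) of Ref.~\cite{Bee23}. The form printed there results from the reflection formula for $\Gamma(p+\alpha)$ and $\Gamma(q+\alpha)$, together with
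\begin{align}
&2\sin[\pi(p+\alpha)]\sin[\pi(q+\alpha)]\nonumber\\
&\qquad=\cos[\pi(p+q+s)]+\cos[\pi(p-q)].
\end{align}
Since $m_1=1/2$, the center of mass $M=X_1/N$ has variance
\begin{equation}
{\rm Var}\,M=\frac{A}{4(s+2)}\,\frac{L^{s+2}}{N^2\kappa J\beta}.
\end{equation}
The duplication formula turns this into Eq.~(4.1) of Ref.~\cite{Bee23}.

\section{Conclusion}

Within linear response, for $|s|<1$ and a single interval of support, the covariance of the Riesz gas follows from three facts. A shell exerts no force in its interior. A power-law superposition of shells therefore has a power-law potential. Reciprocity fixes the coefficient of that potential and converts it into a covariance. The only outside tools are Euler's beta integral and the theorems of Fubini and Weierstrass.

The argument also explains why the power sums have a product formula. Each observable enters only through its average over a shell, and the one factor that couples $p$ and $q$ in Eq.~\eqref{powers} is the integral over shell sizes. For $-2<s<-1$, where Refs.~\cite{Bee23,For26} conjecture that their variance formulas persist, the function $[z(1-z)]^{\alpha-1}$ is not integrable and our proof does not apply.

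\appendix

\section{Recovery of the Sonin form}
\label{app_Sonin}

In our notation, with $L=1$, Eq.~(3.2) of Ref.~\cite{Bee23} states that $\kappa J\beta\,{\rm CoVar}(F,G)$ equals
\begin{equation}
I(f,g)=\frac{A}{\alpha B^2}\int_0^1[f(x)-\bar f(1)]\,{\cal S}_g(x)\,dx,
\end{equation}
where
\begin{subequations}
\begin{align}
&{\cal S}_g(x)=-x^\alpha\frac{d}{dx}\int_x^1(t-x)^{\alpha-1}\,T(t)\,dt,\label{Sg}\\
&T(t)=t^{-s}\frac{d}{dt}\int_0^ty^{\alpha-1}(t-y)^\alpha g'(y)\,dy.
\end{align}
\end{subequations}
For general $L$ this expression also acquires a factor $L^s$. We verify that it equals the right-hand side of Eq.~\eqref{main}.

Carrying out the $t$-derivative gives $T=\alpha B\gamma$, with $\gamma(t)=\int_0^1g'(tz)\mu(z)\,dz$. If $g\in C^2$, the integral in Eq.~\eqref{Sg} equals $\int_0^{1-x}v^{\alpha-1}T(x+v)\,dv$, which is absolutely continuous and vanishes at $x=1$. We may then integrate by parts in $x$ without boundary terms. (If $g$ is only $C^1$, we read the $x$-derivative in this partially integrated sense, as in Eq.~(A6) of Ref.~\cite{Bee23}.) Exchanging the integrals over $x$ and $t$, we find
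\begin{equation}
I(f,g)=A\int_0^1t^s\gamma(t)\bigl[t\bar f'(t)+\alpha\bar f(t)-\alpha\bar f(1)\bigr]dt.
\end{equation}

This expression and Eq.~\eqref{main} are both bilinear, are continuous in the $C^1$ norms of $f$ and $g$, and vanish if either function is constant. It is therefore enough to compare them on powers with integer $p,q\geq1$. Then $\gamma(t)=qm_{q-1}t^{q-1}$, and
\begin{align}
I(x^p,x^q)&=Aq\,m_pm_{q-1}\left(\frac{p+\alpha}{p+q+s}-\frac{\alpha}{q+s}\right)\nonumber\\
&=A\,\frac{pq\,m_pm_q}{p+q+s},
\end{align}
because $m_q/m_{q-1}=(q+s-\alpha)/(q+s)$. This is Eq.~\eqref{powers}, so the two formulas coincide.

\section{Powers measured from the midpoint}
\label{app_midpoint}

The shells can also be shrunk towards the midpoint of the interval. Put the origin there, so that $\mu_t$ is supported on $(-t/2,t/2)$. Equation~\eqref{shell} is unchanged, since Eq.~\eqref{constant} holds at the midpoint as it does at the end point. The function $h$ is now even and nonnegative, and vanishes for $|x|\leq1/2$. For $f=|x|^p$ the first integral in Eq.~\eqref{twoterms} runs over $0<t<2|x|$ and scales as $|x|^p$. Both reciprocity steps are the same as before.

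Thus Eq.~\eqref{powers} also gives the covariance of $\sum_i|x_i|^p$ and $\sum_i|x_i|^q$ on $(-L/2,L/2)$, for real $p,q>1$, once $m_p$ is replaced by
\begin{equation}
\int_0^1|z-\tfrac12|^p\mu(z)\,dz=\frac{\Gamma(\frac{p+1}{2})\,\Gamma(1+\frac s2)}{2^p\sqrt\pi\,\Gamma(1+\frac{p+s}{2})}.
\end{equation}
For even integers $p=q$ this is the variance found by Le Doussal and Schehr \cite{LeD24}, in the form of Eq.~(2.34) of Ref.~\cite{For26}.

\begin{thebibliography}{99}
\bibitem{Lew22} M. Lewin, \textit{Coulomb and Riesz gases: The known and the unknown}, J. Math. Phys. \textbf{63}, 061101 (2022).
\bibitem{For23} P. J. Forrester, \textit{A review of exact results for fluctuation formulas in random matrix theory}, Probab. Surveys \textbf{20}, 170 (2023).
\bibitem{Fla23} A. Flack, S. N. Majumdar, and G. Schehr, \textit{An exact formula for the variance of linear statistics in the one-dimensional jellium model}, J. Phys. A \textbf{56}, 105002 (2023).
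\bibitem{Bee23} C. W. J. Beenakker, \textit{Pair correlation function of the one-dimensional Riesz gas}, Phys. Rev. Research \textbf{5}, 013152 (2023). Equation numbers refer to arXiv:2212.02117.
\bibitem{LeD24} P. Le Doussal and G. Schehr, \textit{Cumulants and large deviations for the linear statistics of the one-dimensional trapped Riesz gas}, arXiv:2408.04437.
\bibitem{For26} P. J. Forrester, \textit{Gegenbauer polynomials and fluctuation properties of the one-dimensional Riesz gas}, arXiv:2604.25078.
\bibitem{Kre55} M. G. Krein, \textit{On a new method of solving linear integral equations of the first and second kind}, Dokl. Akad. Nauk SSSR \textbf{100}, 413 (1955).
\bibitem{Nor99} I. Norros, E. Valkeila, and J. Virtamo, \textit{An elementary approach to a Girsanov formula and other analytical results on fractional Brownian motions}, Bernoulli \textbf{5}, 571 (1999). The transformation goes back to G. M. Molchan.
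\bibitem{Saf97} E. B. Saff and V. Totik, \textit{Logarithmic Potentials with External Fields} (Springer, Berlin, 1997), Chap.~IV.
\bibitem{Buy99} V. S. Buyarov and E. A. Rakhmanov, \textit{Families of equilibrium measures in an external field on the real axis}, Sb. Math. \textbf{190}, 791 (1999).
\bibitem{Wall} \textit{Wall pressure and confinement transitions in Riesz gases}, arXiv:2612.48113.
\bibitem{Pol31} G. P\'olya and G. Szeg\H{o}, \textit{\"Uber den transfiniten Durchmesser (Kapazit\"atskonstante) von ebenen und r\"aumlichen Punktmengen}, J. Reine Angew. Math. \textbf{165}, 4 (1931).
\bibitem{Aga19} S. Agarwal, A. Dhar, M. Kulkarni, A. Kundu, S. N. Majumdar, D. Mukamel, and G. Schehr, \textit{Harmonically confined particles with long-range repulsive interactions}, Phys. Rev. Lett. \textbf{123}, 100603 (2019).
\bibitem{Newton} I. Newton, \textit{Philosophiae Naturalis Principia Mathematica} (London, 1687), Book I, Proposition 70.
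\end{thebibliography}

\end{document}
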